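# Low Probability Estimation for Random Deep Neural Networks in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low probability estimation asks how likely a given network is to produce an output that is too rare to be found by sampling. Existing guarantees for sample-free estimators of random networks are additive, and say nothing about probabilities below an inverse polynomial. We give a deterministic algorithm with relative error $o(1)$ for tail probabilities as small as $\exp(-n/\operatorname{polylog} n)$, where $n$ is the width. It applies to Gaussian networks of any fixed depth with any non-affine Lipschitz activation, including ReLU, and it costs $O(\log^2 n)$ forward and backward passes. The algorithm tilts the law of every neuron and adds up the relative entropies. The proof conditions on the computation and expands each layer in its random covariance.

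## 1 Introduction

### 1.1 Rare outputs and exponential tilting

Suppose we are given the weights of a network $f$ and want the probability $p$ that $f(x)>t$ for a random input $x$. Sampling needs about $1/p$ forward passes to see the event once. Wu and Hilton [WH25] posed the task of doing better under the name *low probability estimation*.

Wu, Lecomte, Winer, Robinson, Hilton and Christiano [WLW+26] made this task a central motivation for their sample-free estimators of wide random networks, and tested it experimentally. Their theorems bound an additive error of inverse polynomial size. This leaves open whether much smaller probabilities can be estimated efficiently, even when the weights are random.

For a sum of independent random variables there is a classical method [Dan54, BR60]. Tilt each summand exponentially, with the parameter $\lambda\ge0$ chosen so that the sum has mean $t$. Let $I$ be the total relative entropy of the tilted summands and $v$ their total variance. Under suitable regularity conditions, the tail probability is close to

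$$\mathrm{SP}(\lambda,I,v):=e^{-I}\,e^{\lambda^2v/2}\,\overline\Phi\big(|\lambda|\sqrt v\big),\tag{1}$$

where $\overline\Phi$ is the standard Gaussian tail function.

The neurons of a network are far from independent, since each layer determines the next. We show that (1) nevertheless holds, with one summand for each neuron, and that the summands can be found quickly.

### 1.2 Outline and Contributions

- §1.3 defines the networks and states the main result, Theorem 1.3.
- §1.4 gives the algorithm, and Theorem 1.8 on the moment generating function.
- §1.5 discusses earlier work.
- §2 shows that the recursions in the algorithm converge.
- §3 compares the tilted network with layers of independent tilted neurons.
- §4 proves a local limit theorem and deduces Theorems 1.3 and 1.8.

### 1.3 Random fully connected networks and their tail probabilities

**Definition 1.1.** Fix $L\ge1$. Let $W^1,\dots,W^L\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. For $x\in\mathbb R^n$ put

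$$z^0=h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\varphi(z^\ell),\qquad f(x)=w\cdot h^L .$$

We write $\mathbb P,\mathbb E$ for the randomness of the weights. We write $P_x,E_x$ for that of $x\sim\mathcal N(0,\mathrm{Id}_n)$ with the weights held fixed. The quantity to be estimated is $p(t):=P_x(f(x)>t)$.

**Assumption 1.2.** The activation $\varphi:\mathbb R\to\mathbb R$ is Lipschitz and not affine.

Other weight variances, such as $2/n$, are covered by rescaling $\varphi$ and $t$. Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\varphi$ and $L$.

**Theorem 1.3.** *Under Assumption 1.2, the deterministic estimator $\hat p(t)$ of Definition 1.7 satisfies*

$$\mathbb P\Big(|p(t)-\hat p(t)|>\rho\,\hat p(t)\Big)\le \frac{C}{\rho^2}\cdot\frac{(1+|t|)(\log n)^{L+7}}{\sqrt n}$$

*for all $n\ge3$, $t\in\mathbb R$ and $0<\rho\le1$. It uses $O(\log^2n)$ matrix–vector products, and $O(n\log^2n)$ scalar operations and one-dimensional integrals.*

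**Remark 1.4 (Size of the probabilities).** With high probability, $f$ is $C$-Lipschitz and $|E_xf|\le C\sqrt{\log n}$. Gaussian concentration then gives $p(t)\le e^{-ct^2}$ for $t\ge\log n$. At $t=\sqrt n/(\log n)^{L+8}$, the theorem therefore gives relative error $o(1)$ for a probability of at most

$$\exp\big(-cn/(\log n)^{2L+16}\big).$$

For bounded $\varphi$ the output is at most $C\sqrt n$ with high probability, so the theorem covers its whole range up to a polylogarithmic factor. We do not treat that last window, or depth growing with $n$.

**Remark 1.5 (Running time).** For ReLU, each integral has a closed form in terms of $\exp$ and $\overline\Phi$. Counting these functions and elementary real operations at unit cost, the running time is $O(n^2\log^2n)$. This is nearly linear in the number of weights, however small $p(t)$ is.

### 1.4 Recursions for calculating the tilted neurons

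Put $\varphi_0(u)=u$ and $\varphi_\ell=\varphi$ for $\ell\ge1$, and let $\eta_\ell:=(\log n)^{L+1-\ell}/\sqrt n$. A *state* $X$ consists of vectors $\alpha^\ell,b^\ell\in\mathbb R^n$ and numbers $\gamma_\ell$, for $0\le\ell\le L$. We drop the layer index when it is clear. Derivatives of locally Lipschitz functions are taken almost everywhere.

**Definition 1.6 (Sweep).** A sweep with parameter $\lambda$ updates the state in two passes.

*Forward pass.* Start from $m^0=0$ and $q_0=1$. For $\ell=0,\dots,L$ and $j\in[n]$, let $\chi_j(u)=\varphi_\ell(m_j+u)-\varphi_\ell(m_j)$, and let $\langle\cdot\rangle_j$ denote expectation under the probability law

$$\nu_j^\ell(du)\propto\exp\Big\{\lambda\Big(\alpha_j\chi_j(u)+\frac{\gamma_\ell}2\chi_j(u)^2-b_ju\Big)-\frac{u^2}{2q_\ell}\Big\}\,du .$$

Set $a_j=\langle\varphi_\ell(m_j+u)\rangle_j$ and $\psi_j(u)=\varphi_\ell(m_j+u)-a_j$. If $\ell<L$, set

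$$m^{\ell+1}=W^{\ell+1}a^\ell,\qquad q_{\ell+1}=\frac1n\sum_j\langle\psi_j^2\rangle_j .$$

*Backward pass.* Keep the laws $\nu_j^\ell$ fixed, and start from $\theta^L=w$ and $\gamma_L=0$. For $\ell=L,\dots,0$, set

$$\alpha_j=\theta_j-\gamma_\ell\langle\chi_j\rangle_j,\qquad b_j=\big\langle(\theta_j+\gamma_\ell\psi_j)\psi_j'\big\rangle_j\ \text{ if }\ell\ge1,\qquad b^0=0,$$

$$T_j^\ell(u)=\theta_j\psi_j(u)+\frac{\gamma_\ell}2\psi_j(u)^2-b_ju .$$

If $\ell\ge1$, set

$$\gamma_{\ell-1}=\frac1{nq_\ell}\sum_j\langle uT_j'\rangle_j,$$

and let $\theta^{\ell-1}$ be $(W^\ell)^\top b^\ell$ with each entry clipped to $[-\eta_{\ell-1},\eta_{\ell-1}]$.

In terms of the new state, $T_j$ equals $\alpha_j\chi_j+\frac12\gamma_\ell\chi_j^2-b_ju$ up to an additive constant.

**Definition 1.7 (Run and estimator).** A *run* at $\lambda$ performs $\lceil\log n\rceil$ sweeps from the zero state. It keeps all quantities from the last sweep, except that it resets

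$$\nu_j^\ell(du)\propto e^{\lambda T_j^\ell(u)-u^2/2q_\ell}\,du.$$

It reports

$$\mu=w\cdot a^L,\qquad I=\sum_{\ell,j}\mathrm{KL}\big(\nu_j^\ell\,\|\,\mathcal N(0,q_\ell)\big),\qquad v=\sum_\ell v_\ell,\quad\text{where } v_\ell=\sum_j\operatorname{Var}_{\nu_j^\ell}(T_j^\ell).$$

To estimate $p(t)$, let $\Lambda=(1+|t|)\log n$ and check that $\mu(-\Lambda)\le t\le\mu(\Lambda)$. Bisect $[-\Lambda,\Lambda]$ a total of $\lceil2\log_2n\rceil$ times, keeping an interval $[\lambda_-,\lambda_+]$ with $\mu(\lambda_-)\le t\le\mu(\lambda_+)$. Using the run at the final value $\lambda=\lambda_+$, output

$$\hat p(t)=\begin{cases}\mathrm{SP}(\lambda,I,v)&\text{if }\lambda\ge0,\\ 1-\mathrm{SP}(\lambda,I,v)&\text{if }\lambda<0.\end{cases}$$

If the check fails or an integral diverges, output $1/2$.

A single run determines the logarithm of the moment generating function up to an additive $o(1)$.

**Theorem 1.8.** *Under Assumption 1.2, for all $n\ge3$, $\lambda\in\mathbb R$ and $0<\rho\le1$, the run at $\lambda$ satisfies*

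$$\mathbb P\Big(\big|e^{I-\lambda\mu}E_xe^{\lambda f(x)}-1\big|>\rho\Big)\le\frac C{\rho^2}\cdot\frac{(1+|\lambda|)(\log n)^{L+6}}{\sqrt n}.$$

**Remark 1.9 (Proof sketch).** The backward pass writes $f-\mu$ as a sum of the $T_j^\ell$, with one correction per layer for the squared norm of its input (Lemma 2.5). Conditionally on the computation, each weight matrix is still Gaussian outside a few directions. Each layer is therefore conditionally Gaussian with a random covariance, up to a low-dimensional displacement.

We expand in the displacement and in the covariance. The choice of $b$ removes the first order effect of the displacement (Lemma 3.2), and the choice of $\gamma$ removes that of the covariance (Lemma 3.3). The second order terms are $o(1)$ even after summing over all $n$ neurons. Doing this for one input and for two independent inputs gives the first two conditional moments of $p(t)/\hat p(t)$.

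### 1.5 Related work

#### 1.5.1 Sample-free estimation and rare events

The closest work is [WLW+26]. For polynomial activations and fixed depth, it estimates $E_xf$ with mean squared error $O(\epsilon^2)$ in time $O(n/\epsilon^2)$, when $n^{-O(1)}\le\epsilon\le O(1/n)$. Even if that bound were extended to indicator functions and to all $\epsilon$, it would give relative accuracy only at a cost of order $n/p^2$.

Importance sampling, extrapolation of activations and multilevel splitting have been evaluated on networks in [WRTK19, WH25]. The importance sampler of [BHLZ22] has an efficiency guarantee for a fixed ReLU network as the event becomes rarer, and locates its sampling centres by mixed integer programming. We know of no earlier polynomial time guarantee of relative error $o(1)$ for superpolynomially small tail probabilities of deep non-linear random networks.

#### 1.5.2 Message passing and conditional second moments

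The fixed point equations of Definition 1.6 are of Thouless–Anderson–Palmer type [TAP77], and are close relatives of multi-layer approximate message passing [MKMZ17]. Conditioning on the iterates is due to Bolthausen [Bol14]; see also [BM11]. It was combined with the second moment method in [Bol19, DS19, BNSX22], at the precision $e^{o(n)}$. Finer estimates near such fixed points appear for spherical spin glasses in [HMP24]. Here we need precision $1+o(1)$ through several non-smooth layers, together with a local limit theorem.

#### 1.5.3 Expansions in the random covariance

For finitely many fixed inputs, the law of a network over its weights can be expanded in the fluctuation of its conditional covariance [Han24, CP25, Cel26, NO26]. Lemma 3.3 uses this technique in the form given in [NO26, §3], where covariance derivatives fall on the Gaussian density and become Hermite polynomials. No smoothness of the integrand is then required.

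## 2 Convergence of the recursions

From now on $\Lambda\ge1$ is deterministic and $|\lambda|\le\Lambda$. Put

$$\eta=\frac{(\log n)^{L+2}}{\sqrt n},\qquad\varepsilon=\Lambda\eta,\qquad\kappa=\log^3n,\qquad\delta=\varepsilon\kappa\log n .$$

We take $\Lambda=1+|\lambda|$ for Theorem 1.8 and $\Lambda=(1+|t|)\log n$ for Theorem 1.3. Both bounds then read $C\delta/\rho^2$. We may assume that $n$ is large and $\delta\le1$, since otherwise they are trivial. In particular, $\eta\le\varepsilon\le(\log n)^{-4}$ and $\Lambda\le\sqrt n$.

We write $|\cdot|$ for the Euclidean or Frobenius norm. We use Gaussian concentration and the Hoeffding and Bernstein inequalities for independent sub-Gaussian and sub-exponential variables in their standard forms [Ver18].

Let $\mathcal E$ be the event that $\|W^\ell\|_{\rm op}\le3$ for all $\ell$, so that $\mathbb P(\mathcal E^c)\le Le^{-n/2}$. Call $w$ *typical* if $|w|\le2$, $\|w\|_\infty\le\eta_L$, and at least half of its entries satisfy $|w_j|\ge1/(2\sqrt n)$. This fails with probability at most $n^{-11}$.

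### 2.1 One neuron and one sweep

**Lemma 2.1.** *Let $q$ range over a compact interval in $(0,\infty)$, let $m\in\mathbb R$, and put $\chi(u)=\varphi_\ell(m+u)-\varphi_\ell(m)$. For sufficiently small $|\alpha|,|b|,|\gamma|$, consider the law with density proportional to $\exp(\alpha\chi+\gamma\chi^2/2-bu-u^2/2q)$. The following hold, with constants that may depend on the interval.*

*(a) The density lies between $ce^{-Cu^2}$ and $Ce^{-cu^2}$.*

*(b) The expectation of any fixed polynomial in $u,\chi,\chi'$ is a bounded Lipschitz function of $(m,q,\alpha,b,\gamma)$.*

*(c) If $\ell\ge1$ and $|m|\le M$, then $\inf_s\operatorname{Var}(\chi-su)\ge c(M)>0$.*

*Proof.* Part (a) follows from $|\chi(u)|\le C|u|$.

For (b), substitute $z=m+u$. Then $\chi'=\varphi_\ell'(z)$ is bounded and does not depend on the parameters, while $u$ and $\chi$ are Lipschitz in $m$. The unnormalized integrand and its parameter derivatives are bounded by $Ce^{-c(z-m)^2}$, and the normalizing constant is bounded below.

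For (c), part (a) bounds the variance below by

$$c(M)\inf_{s,s'}\int(\varphi(z)-sz-s')^2e^{-2Cz^2}\,dz.$$

This is positive because $\varphi$ is not affine. ∎

Define $\tau_j^\ell=|\theta_j^\ell|+|b_j^\ell|+|\gamma_\ell|$, and give states the norm $\|X\|=\sum_\ell\big(|\alpha^\ell|+|b^\ell|+\sqrt n|\gamma_\ell|\big)$.

**Lemma 2.2.** *Suppose that $\mathcal E$ holds, $w$ is typical, and all entries of $X$ are at most $\eta$ in absolute value.*

*(a) The state $X_+$ produced by a sweep again has entries at most $\eta$, and $\|X_+\|\le C$. In every layer,*

$$c\le q_\ell\le C,\quad |m^\ell|+|a^\ell|\le C\sqrt n,\quad|\psi_j(0)|\le C,\quad\max_j\tau_j\le\eta,\quad\sum_j\tau_j^2\le C.\tag{2}$$

*(b) Let $(\bar\lambda,\bar X,\bar W)$ satisfy the same hypotheses with the same $w$, and put*

$$\Delta=\|\lambda X-\bar\lambda\bar X\|+\sqrt n\sum_\ell|W^\ell-\bar W^\ell|.$$

*Then*

$$|a^L-\bar a^L|\le C\Delta,\qquad|(W^\ell)^\top b^\ell-(\bar W^\ell)^\top\bar b^\ell|\le C\eta_\ell\Delta,\qquad\|X_+-\bar X_+\|\le\eta\Delta.$$

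*Proof.* (a) The entries of $\lambda X$ are at most $\varepsilon$, so Lemma 2.1 applies to a layer once $c\le q_\ell\le C$ is known. It gives $|\psi_j(0)|=|\langle\chi_j\rangle_j|\le C$ and $q_{\ell+1}\le C$.

If $|m^\ell|\le C\sqrt n$, it follows that $|a^\ell|$ and $|m^{\ell+1}|$ are $O(\sqrt n)$. Also, three quarters of the entries of $m^\ell$ are bounded by a constant. Hence $q_{\ell+1}\ge c$, by Lemma 2.1(c), or by Lemma 2.1(a) when $\ell=0$. Induction gives the forward bounds.

In the backward pass,

$$|\alpha_j|+|b_j|\le C(|\theta_j|+|\gamma_\ell|),\qquad|\gamma_{\ell-1}|\le\frac Cn\sum_j\tau_j,\qquad|\theta^{\ell-1}|\le3|b^\ell|.$$

Downward induction gives $\sum_j\tau_j^2\le C$, $|\gamma_\ell|\le C/\sqrt n$ and $\|X_+\|\le C$. Since $\|\theta^\ell\|_\infty\le\eta_\ell$, we also have $|\alpha_j|+\tau_j\le C\eta_\ell\le\eta$.

(b) A sweep depends on $(\lambda,X)$ only through $\lambda X$. By Lemma 2.1(b) and forward induction, each of $m^\ell$, $a^\ell$ and $\sqrt n\,q_\ell$ changes by at most $C\Delta$ in norm. So does the vector, indexed by $j$, of the averages of any fixed polynomial in $u,\chi_j,\chi_j'$.

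In layer $\ell$, the backward pass multiplies bounded Lipschitz functions of these averages and of $q_\ell$ by $\theta_j$, $b_j$ or $\gamma_\ell$. These three are $O(\eta_\ell)$, and clipping is 1-Lipschitz. Downward induction now shows that each of $\alpha^\ell$, $b^\ell$, $\sqrt n\,\gamma_{\ell-1}$ and $(W^\ell)^\top b^\ell$ changes by at most $C\eta_\ell\Delta$. Finally, $C\eta_0\le\eta$. ∎

### 2.2 Regular runs

**Definition 2.3.** A run is *regular* if the following hold.

1. No entry is clipped in its last sweep.
2. The bounds (2) hold, $v_L\ge c$, and $c\lambda^2\le I\le C\lambda^2$.
3. Each of the following equations holds with error at most $n^{-5}$:

$$\langle\psi_j\rangle_j=0\quad(\ell\le L),\qquad\frac1n\sum_j\langle\psi_j^2\rangle_j=q_{\ell+1}\quad(\ell<L),\tag{3}$$

$$\langle T_j'\rangle_j=0\quad(\ell\ge1),\qquad\frac1{nq_\ell}\sum_j\langle uT_j'\rangle_j=\gamma_{\ell-1}\quad(\ell\ge1).\tag{4}$$

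In a regular run, (2) gives

$$|T_j(u)|\le C\tau_j(1+u^2),\qquad|T_j'(u)|\le C\tau_j(1+|u|),\tag{5}$$

and in particular $v\le C$. Integration by parts gives

$$\langle u\rangle_j=\lambda q_\ell\langle T_j'\rangle_j,\qquad\langle u^2\rangle_j-q_\ell=\lambda q_\ell\langle uT_j'\rangle_j.\tag{6}$$

**Proposition 2.4.** *For each fixed $\lambda\in[-\Lambda,\Lambda]$, the run is regular with probability at least $1-n^{-10}$. If $\mathcal E$ holds and $w$ is typical, then $\lambda\mapsto\mu(\lambda)$ is $C$-Lipschitz on $[-\Lambda,\Lambda]$.*

*Proof.* Fix a typical $w$ and work on $\mathcal E$. Lemma 2.2(a) gives (2).

*The equations.* By Lemma 2.2(b), a sweep is a contraction with ratio $\varepsilon$. The last two states differ by at most $C\varepsilon^{\log n-1}\le n^{-10}$. Equations (3) and (4) hold exactly for the laws used in the last sweep. By Lemma 2.1(b), they hold within $n^{-5}$ after the reset.

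*The variance and the entropy.* At least $n/4$ indices satisfy both $|m_j^L|\le C$ and $|w_j|\ge1/(2\sqrt n)$. Since $T_j^L$ is $w_j\chi_j-b_ju$ plus a constant, Lemma 2.1(c) gives $v_L\ge c$.

Keep the functions $T_j^\ell$ fixed, and let $V(s)$ be their total variance when the tilt $\lambda$ is replaced by $s$. The same argument and (5) give $c\le V(s)\le C$ for $|s|\le\Lambda$. Since $I=\int_0^\lambda sV(s)\,ds$, the bounds on $I$ follow.

*Dependence on $\lambda$ and $W$.* Compare two runs, and let $\Delta_i$ be the value of $\Delta$ before sweep $i$. Put

$$d=|\lambda-\bar\lambda|+\sqrt n\sum_\ell|W^\ell-\bar W^\ell|.$$

Lemma 2.2 gives $\Delta_1\le d$ and $\Delta_{i+1}\le\varepsilon\Delta_i+Cd$. Thus $\Delta_i\le Cd$ for all $i$, which proves the claim about $\mu$.

*Clipping.* Fix $\lambda$, and let $g=(W^\ell)^\top b^\ell$ in the last sweep. By the previous step, each $g_j$ is $C\eta_\ell$-Lipschitz on $\mathcal E$ as a function of the standard Gaussian entries of $\sqrt n\,W$. Extend it to all weights with the same Lipschitz constant.

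Permuting the neurons of layer $\ell-1$ preserves $w$, $\mathcal E$ and the law of the weights, and it permutes the entries of $g$. Since $|g|\le C$ on $\mathcal E$, this gives $\mathbb E[g_j^2\mathbf 1_{\mathcal E}\mid w]\le C/n$. The extension therefore has median $O(n^{-1/2})$.

By Gaussian concentration, its absolute value exceeds $\eta_{\ell-1}=\eta_\ell\log n$ with probability at most $2e^{-c\log^2n}$. A union bound over $j$ and $\ell$ finishes the proof. ∎

### 2.3 Writing the output as a sum over neurons

For an input $x$, put $u^\ell=z^\ell-m^\ell$ and $\Psi^\ell=h^\ell-a^\ell$, so that $\Psi_j^\ell=\psi_j^\ell(u_j^\ell)$. For a vector $u$, write $T^\ell(u)=\sum_jT_j^\ell(u_j)$. Define

$$N_0=0,\qquad N_\ell=\frac{\gamma_{\ell-1}}2\big(|\Psi^{\ell-1}|^2-nq_\ell\big),\qquad S_\ell=T^\ell(u^\ell)-\sum_j\langle T_j^\ell\rangle_j-N_\ell .$$

**Lemma 2.5.** *In a regular run, $f(x)-\mu=\sum_{\ell=0}^LS_\ell+O(n^{-2})$, uniformly in $x$.*

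*Proof.* For $\ell\ge1$ we have $u^\ell=W^\ell\Psi^{\ell-1}$. Since nothing was clipped, $b^\ell\cdot u^\ell=\theta^{\ell-1}\cdot\Psi^{\ell-1}$. The linear terms telescope, giving

$$\sum_\ell T^\ell(u^\ell)=w\cdot\Psi^L+\frac12\sum_{\ell<L}\gamma_\ell|\Psi^\ell|^2 .$$

Here $w\cdot\Psi^L=f(x)-\mu$. By (3), (4) and (6),

$$\sum_{\ell,j}\langle T_j^\ell\rangle_j=\frac12\sum_{\ell<L}\gamma_\ell\,nq_{\ell+1}+O(n^{-2}).$$

Subtracting gives the claim. ∎

## 3 Comparison with independent tilted neurons

### 3.1 Conditioning on the computation

Consider a run that is part of a deterministic computation which reads $w$ and makes at most $k=O(\log^2n)$ matrix–vector products. The parameter $\lambda$ may have been chosen adaptively.

Let $\mathcal F$ be generated by $w$ and the results of all these products. Every quantity in the run is $\mathcal F$-measurable, and so is its regularity. Let $A_\ell$ be the span of the vectors multiplied by $W^\ell$, and $B_\ell$ the span of those multiplied by $(W^\ell)^\top$. Write $\Pi_A$ for the orthogonal projection onto $A$, and $\Pi_A^\perp=\mathrm{Id}-\Pi_A$.

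**Lemma 3.1** (Gaussian conditioning [Bol14, BM11]). *On an enlarged probability space,*

$$W^\ell=D^\ell+\Pi_{B_\ell}^\perp\widetilde W^\ell\Pi_{A_\ell}^\perp,\qquad D^\ell:=W^\ell\Pi_{A_\ell}+\Pi_{B_\ell}W^\ell\Pi_{A_\ell}^\perp .$$

*Here $D^\ell$ is $\mathcal F$-measurable, and the $\widetilde W^\ell$ have independent $\mathcal N(0,1/n)$ entries and are independent of $\mathcal F$.*

*Proof.* Each product is a linear observation of the weights, determined by the earlier results. By induction, the conditional law is the Gaussian law conditioned on these linear constraints. The component orthogonal to the constraints is $\Pi_{B_\ell}^\perp W^\ell\Pi_{A_\ell}^\perp$, and it keeps its centred Gaussian law. ∎

Let $\mathcal G\in\mathcal F$ be the event that the run is regular, that $\|D^\ell\|_{\rm op}\le6$ for all $\ell$, and that $\mathbb P(\mathcal E^c\mid\mathcal F)\le e^{-n/4}$. The second condition holds on $\mathcal E$. By Markov's inequality, the third fails with probability at most $Le^{-n/4}$.

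Until the end of §4.2, we condition on $\mathcal F$ and assume that $\mathcal G$ holds.

Take $r\in\{1,2\}$ independent inputs $x_1,\dots,x_r$. Let $\mathsf P$ be the conditional joint law of these inputs and the matrices $\widetilde W^\ell$. From now on, $U^\ell$ and $\Psi^\ell$ are the $n\times r$ matrices whose columns $U_i^\ell$ and $\Psi_i^\ell$ are the vectors $u^\ell$ and $\Psi^\ell$ for the input $x_i$. Likewise, $N_\ell$ and $S_\ell$ are now vectors in $\mathbb R^r$.

Put $Y^0=U^0$ and $\Sigma^0=\mathrm{Id}$. For $\ell\ge1$, put

$$Y^\ell=\widetilde W^\ell\Pi_{A_\ell}^\perp\Psi^{\ell-1},\qquad\Sigma^\ell=\frac1n(\Psi^{\ell-1})^\top\Pi_{A_\ell}^\perp\Psi^{\ell-1}.$$

Given the *past* $Y^0,\dots,Y^{\ell-1}$, the rows of $Y^\ell$ are independent with law $\mathcal N(0,\Sigma^\ell)$. Moreover,

$$U^\ell-Y^\ell=D^\ell\Psi^{\ell-1}-\Pi_{B_\ell}Y^\ell.\tag{7}$$

The columns of this displacement lie in the fixed space $W^\ell A_\ell+B_\ell$, whose dimension is at most $2k$.

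Let $\Pi^\ell$ be the projection onto $A_\ell+(W^\ell)^\top B_\ell$, so that $D^\ell=D^\ell\Pi^\ell$. We measure the fluctuation entering layer $\ell$ by $s_0=0$ and

$$s_\ell^2=|\Pi^\ell\Psi^{\ell-1}|^2+n\Big|\frac1n(\Psi^{\ell-1})^\top\Psi^{\ell-1}-q_\ell\mathrm{Id}\Big|^2 .$$

Choose a small constant $c_0>0$ so that $s_\ell^2\le c_0n$ implies

$$|\Sigma^\ell-q_\ell\mathrm{Id}|\le2s_\ell/\sqrt n\le q_\ell/2.\tag{8}$$

### 3.2 The tilted law

Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$ on $\mathbb R^r$. In layer $\ell$, for $|\Sigma-q_\ell\mathrm{Id}|\le q_\ell/2$, define a probability law on $\mathbb R^r$ by

$$\nu_{j,\Sigma}(d\mathbf u)=\exp\Big(\lambda\sum_{i=1}^rT_j(u_i)-F_j(\Sigma)\Big)\phi_\Sigma(\mathbf u)\,d\mathbf u,$$

where $F_j(\Sigma)$ is the logarithm of the normalizing constant. At $\Sigma=q_\ell\mathrm{Id}$, this law is $\nu_j^{\otimes r}$.

By (5), its density is bounded by $Ce^{-c|\mathbf u|^2}$. The same bound holds for the gradient of the density in $\mathbf u$ and for its first two derivatives in $\Sigma$.

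Define $\mathsf Q$ by $d\mathsf Q/d\mathsf P=J=\prod_\ell J_\ell$, where

$$J_\ell=\exp\Big(\lambda\sum_iT^\ell(Y_i^\ell)-\sum_jF_j^\ell(\Sigma^\ell)\Big)\quad\text{if }s_\ell^2\le c_0n,$$

and $J_\ell=1$ otherwise. Each $J_\ell$ has conditional mean one given the past, so $\mathsf Q$ is a probability law. Under $\mathsf Q$, given a past with $s_\ell^2\le c_0n$, the rows of $Y^\ell$ are independent with laws $\nu_{j,\Sigma^\ell}$.

By (5), the conditional $\mathsf P$-expectations of $J_\ell^2$ and $J_\ell^{-1}$ are at most $e^{C\varepsilon n}$. The Cauchy–Schwarz inequality then gives, for every event $H$,

$$\mathsf Q(H)\le e^{C\varepsilon n}\,\mathsf P(H)^{1/2},\qquad\mathsf P(H)\le e^{C\varepsilon n}\,\mathsf Q(H)^{1/2}.\tag{9}$$

**Lemma 3.2 (One layer).** *Let $\kappa\le y\le c_0n$, and fix a past with $s_\ell^2\le y$. With conditional $\mathsf Q$-probability at least $1-e^{-y}$,*

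$$\max_i\big|T^\ell(U_i^\ell)-T^\ell(Y_i^\ell)\big|\le C\eta y,\qquad\text{and, if }\ell<L,\quad s_{\ell+1}^2\le Cy .$$

*Proof.* We use a bounded number of concentration estimates, with constants chosen so that each fails with probability at most $e^{-2y}$. Write $\psi(Y)$ for the matrix obtained by applying $\psi_j$ to the entries of row $j$ of $Y$.

*The size of the displacement.* By (8), replacing $\nu_{j,\Sigma}$ by $\nu_j^{\otimes r}$ changes the mean of a function of at most quadratic growth by $O(\sqrt{y/n})$. By (3), the mean of $\psi(Y)$ therefore has norm $O(\sqrt y)$. By (4) and (6), so does the mean of $Y$ when $\ell\ge1$.

The rows are independent and uniformly sub-Gaussian. The projection of either centred matrix onto a fixed space of dimension $O(k)$ thus has norm $O(\sqrt{k+y})=O(\sqrt y)$. We also have $|Y|+|\psi(Y)|\le C\sqrt n$. From (7),

$$|U-Y|\le C\sqrt y.\tag{10}$$

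This is trivial for $\ell=0$, where $U=Y$.

*The next layer.* The preceding estimates give $|\Pi^{\ell+1}\psi(Y)|\le C\sqrt y$. By (3), the matrix $\psi(Y)^\top\psi(Y)$ has mean $nq_{\ell+1}\mathrm{Id}+O(\sqrt{ny})$. Bernstein's inequality bounds its fluctuation by $C\sqrt{ny}$.

By (10), replacing $\psi(Y)$ by $\Psi^\ell=\psi(U)$ changes the projection by $O(\sqrt y)$ and the Gram matrix by $O(\sqrt{ny})$. Hence $s_{\ell+1}^2\le Cy$.

*The effect on $T$.* Let $\ell\ge1$, and fix a column with entries $Y_1,\dots,Y_n$. First take a deterministic $d\in\mathbb R^n$ with $|d|\le C\sqrt y$. For every real $s$,

$$\big|E_{\mathsf Q}T_j'(Y_j+s)-\langle T_j'\rangle_j\big|\le C\eta\big(|s|+\sqrt{y/n}\big).$$

For $|s|\le1$, this follows by moving the shift onto the density and using its derivative bounds. For $|s|>1$, it follows from (5). Integrate from $0$ to $d_j$, sum over $j$, and use (4). This gives

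$$\big|E_{\mathsf Q}[T(Y+d)-T(Y)]\big|\le C\eta\big(|d|^2+|d|\sqrt y\big)+O(n^{-3})\le C\eta y .$$

By (5), the $j$th increment is at most $C\eta|d_j|(1+|Y_j|)+C\eta d_j^2$ in absolute value. It is therefore the sum of a function of $Y_j$ with sub-Gaussian norm $O(\eta|d_j|)$ and a term bounded by $C\eta d_j^2$. For any fixed $C'$, Hoeffding's inequality now gives $|T(Y+d)-T(Y)|\le C''\eta y$, except with probability $e^{-C'y}$.

Apply this to an $n^{-1/2}$-net of the ball of radius $C\sqrt y$ in $W^\ell A_\ell+B_\ell$. The net has at most $(Cn)^{2k}\le e^{C\kappa}$ points, so a union bound applies when $C'$ is large enough. On this ball, $d\mapsto T(Y+d)$ is $C\eta\sqrt n$-Lipschitz, since $|Y|\le C\sqrt n$. The bound thus holds on the whole ball. By (7) and (10), the ball contains the actual displacement. ∎

Apply the lemma successively at levels $y,Cy,C^2y,\dots$. For a constant $c_1>0$ and all $\kappa\le y\le c_1n$, with $\mathsf Q$-probability at least $1-(L+1)e^{-y}$,

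$$s_\ell^2\le Cy\le c_0n\quad\text{and}\quad\max_i\big|T^\ell(U_i^\ell)-T^\ell(Y_i^\ell)\big|\le C\eta y\qquad\text{for all }\ell.\tag{11}$$

### 3.3 Taylor expansion in the covariance

**Lemma 3.3.** *If $s_\ell^2\le y$ and $1\le y\le c_0n$, then*

$$\sum_j\big[F_j(\Sigma^\ell)-F_j(q_\ell\mathrm{Id})\big]=\lambda\sum_iN_{\ell,i}+O(\varepsilon y),\tag{12}$$

$$\sum_j\Big[\int T_j(u_i)\,d\nu_{j,\Sigma^\ell}-\langle T_j\rangle_j\Big]=N_{\ell,i}+O(\varepsilon y)\qquad(1\le i\le r).\tag{13}$$

*Proof.* For $\ell=0$, the left sides and $N_0$ vanish. Let $\ell\ge1$, and write $q=q_\ell$ and $\Gamma=\Sigma^\ell-q\mathrm{Id}$. Then $|\Gamma|\le2\sqrt{y/n}$. Since $|\Pi_{A_\ell}\Psi^{\ell-1}|^2\le y$,

$$\tfrac12n\gamma_{\ell-1}\Gamma_{ii}=N_{\ell,i}+O(\eta y).\tag{14}$$

The derivative of $\log\phi_\Sigma$ at $q\mathrm{Id}$ in the direction $\Gamma$ is the second order Hermite polynomial

$$\mathcal H(\mathbf u)=\frac1{2q^2}\big(\mathbf u^\top\Gamma\mathbf u-q\operatorname{tr}\Gamma\big).$$

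For (12), write

$$e^{F_j(\Sigma)}-1=\int\big(e^{\lambda\sum_iT_j(u_i)}-1\big)\phi_\Sigma(\mathbf u)\,d\mathbf u .$$

The bracket is at most $C\varepsilon(1+|\mathbf u|^2)e^{C\varepsilon|\mathbf u|^2}$ in absolute value. Derivatives in $\Sigma$ fall only on $\phi_\Sigma$, so the second derivatives of $F_j$ are $O(\varepsilon)$. The Taylor remainders sum to $O(n\varepsilon|\Gamma|^2)=O(\varepsilon y)$.

By (6), the first order term for neuron $j$ is

$$\int\mathcal H\,d\nu_j^{\otimes r}=\frac{\lambda\langle uT_j'\rangle_j}{2q}\operatorname{tr}\Gamma+\frac{\lambda^2\langle T_j'\rangle_j^2}2\sum_{i\ne i'}\Gamma_{ii'} .$$

Summing over $j$ and using (4) and (14) proves (12).

For (13), the second derivatives of the $j$th integral are $O(\tau_j)$. By (2), $\sum_j\tau_j\le C\sqrt n$, so the remainders sum to $O(y/\sqrt n)$. The first order term is the covariance of $T_j(u_i)$ and $\mathcal H$ under $\nu_j^{\otimes r}$.

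The densities of $\nu_j$ and $\mathcal N(0,q)$ differ by at most $C\varepsilon e^{-cu^2}$. Under the Gaussian law, independence and integration by parts show that this covariance equals $\Gamma_{ii}E[uT_j'(u)]/2q$. Under $\nu_j^{\otimes r}$, it is therefore

$$\frac{\Gamma_{ii}}{2q}\langle uT_j'\rangle_j+O(\varepsilon\tau_j|\Gamma|).$$

These errors sum to $O(\varepsilon\sqrt y)$. Now (4) and (14) prove (13). ∎

### 3.4 The change of measure

Define

$$R=\prod_{i=1}^r\exp\big(\lambda(f(x_i)-\mu)+I\big).$$

**Proposition 3.4.** *For every random variable $Z$ with values in $[0,1]$,*

$$E_{\mathsf P}[RZ\mathbf 1_{\mathcal E}]=(1+O(\varepsilon\kappa))\,E_{\mathsf Q}Z+O(n^{-10}).$$

*Proof.* By the definition of relative entropy,

$$rI=\sum_{\ell,j}\big(r\lambda\langle T_j^\ell\rangle_j-F_j^\ell(q_\ell\mathrm{Id})\big).$$

Put $\Theta=\log(R/J)$. On the event (11), Lemma 2.5 gives

$$\Theta=\lambda\sum_{\ell,i}\big[T^\ell(U_i^\ell)-T^\ell(Y_i^\ell)\big]+\sum_\ell\Big\{\sum_j\big[F_j^\ell(\Sigma^\ell)-F_j^\ell(q_\ell\mathrm{Id})\big]-\lambda\sum_iN_{\ell,i}\Big\}+O(n^{-1}).$$

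By (11) and (12), there is a constant $C_1$ such that

$$\mathsf Q(|\Theta|>C_1\varepsilon y)\le(L+1)e^{-y}\qquad(\kappa\le y\le c_1n).\tag{15}$$

We split $E_{\mathsf P}[RZ\mathbf 1_{\mathcal E}]=E_{\mathsf Q}[e^\Theta Z\mathbf 1_{\mathcal E}]$ into three parts.

*Case 1: $|\Theta|\le C_1\varepsilon\kappa$.* Here $e^\Theta=1+O(\varepsilon\kappa)$. By (9), $\mathsf Q(\mathcal E^c)\le e^{-cn}$. Together with (15), this shows that this part equals $(1+O(\varepsilon\kappa))E_{\mathsf Q}Z+O(e^{-\kappa})$.

*Case 2: $C_1\varepsilon\kappa<|\Theta|\le C_1\varepsilon c_1n$.* By (15), this part is at most

$$C\sum_{y=\kappa,\kappa+1,\dots}e^{C_1\varepsilon(y+1)-y}=O(e^{-\kappa/2}).$$

*Case 3: $|\Theta|>C_1\varepsilon c_1n$.* By (15) and (9), this event has $\mathsf P$-probability at most $e^{-cn}$. On $\mathcal E$ we have $|f(x)-\mu|\le C(\sqrt n+|x|)$. Also, $I\le C\lambda^2$ and $\lambda^2\le|\lambda|\sqrt n\le\varepsilon n$. Hence $E_{\mathsf P}[R^2\mathbf 1_{\mathcal E}]\le e^{C\varepsilon n}$. Since $\varepsilon\to0$, the Cauchy–Schwarz inequality bounds this part by $e^{-c'n}$. ∎

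## 4 Proof of the relative error bounds, Theorems 1.3 and 1.8

### 4.1 A local limit theorem

Under the tilt, the tail probability depends on a window of width about $1/|\lambda|$ for each input. We therefore need to approximate densities.

**Lemma 4.1.** *After adding independent randomness, there are an event $H$ and a random vector $\Omega\in\mathbb R^r$ with the following properties.*

*(a) With $\mathsf Q$-probability $1-O(n^{-10})$, the event $H$ holds and $\max_i|f(x_i)-\mu-\Omega_i|\le C\eta\kappa$.*

*(b) The measure $\mathsf Q(H,\ \Omega\in\cdot)$ has a density within $C\delta$ of $\phi_{v\mathrm{Id}}$, both uniformly and in $L^1$.*

*Proof.* Let $H$ be the event (11) at $y=\kappa$, omitting the bound on $T^L$. It depends only on $Y^0,\dots,Y^{L-1}$, and $\mathsf Q(H^c)\le Ce^{-\kappa}$.

Let $\xi_\ell$ be the vector $(T^\ell(Y_i^\ell))_{i\le r}$ minus its conditional $\mathsf Q$-mean given the past. Then

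$$S_{\ell,i}=\xi_{\ell,i}+\beta_{\ell,i}+\big[T^\ell(U_i^\ell)-T^\ell(Y_i^\ell)\big],$$

where $\beta_\ell$ is determined by the past. By (13), $\beta_\ell=O(\varepsilon\kappa)$ on $H$. Put $\zeta=\sum_{\ell<L}S_\ell+\beta_L$. This vector depends only on $Y^0,\dots,Y^{L-1}$, and

$$\zeta=\sum_{\ell<L}\xi_\ell+O(\varepsilon\kappa)\quad\text{on }H.\tag{16}$$

*Characteristic functions.* Given a past with $s_\ell^2\le C\kappa$, the vector $\xi_\ell$ is a sum of independent centred vectors. By (2), (5) and (8), its covariance is $v_\ell\mathrm{Id}+O(\sqrt{\kappa/n})$, and the third absolute moments of its terms sum to $O(\eta)$. Replacing the terms by Gaussians one at a time gives

$$\big|E_{\mathsf Q}[e^{\mathrm i\omega\cdot\xi_\ell}\mid\text{past}]-e^{-v_\ell|\omega|^2/2}\big|\le C\eta\kappa(1+|\omega|)^3.\tag{17}$$

Use (16), and then integrate out the layers from $L-1$ down to $0$. The exceptional pasts cost $O(e^{-\kappa})$ at each step. We obtain

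$$E_{\mathsf Q}[\mathbf 1_He^{\mathrm i\omega\cdot\zeta}]=e^{-(v-v_L)|\omega|^2/2}+O\big(\varepsilon\kappa(1+|\omega|)^3\big).\tag{18}$$

For the last layer we use [Pet75, Chapter V, Lemma 1]. It concerns a sum of independent centred real variables with total variance one and total third absolute moment $\mathcal L$. For $|s|\le1/(4\mathcal L)$, its characteristic function is within $16\mathcal L|s|^3e^{-s^2/3}$ of $e^{-s^2/2}$.

Apply this to $\omega\cdot\xi_L$, using $v_L\ge c$. For $\ell=L$ and $|\omega|\le c/\eta$, it shows that (17) holds with an extra factor $e^{-c|\omega|^2}$ on the right.

*Smoothing.* Let $M=\lceil10\log n\rceil$. Let $K\in\mathbb R^r$ be independent of everything else, with independent coordinates of density proportional to

$$\Big(\frac{\sin(s/M)}{s/M}\Big)^{2M}.$$

The characteristic function of $K$ is supported in $[-2,2]^r$. The density of each coordinate is at most $C(M/|s|)^{2M}$. Hence $E|K|\le\kappa$, and $|K|\le\kappa$ except with probability $O(n^{-10})$.

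Set $\Omega=\zeta+\xi_L+C_2\eta K$. Choose the constant $C_2$ so that the characteristic function of the last term vanishes for $|\omega|>c/\eta$. Lemma 2.5 and (11) give (a).

The characteristic function of $C_2\eta K$ differs from one by at most $C\eta\kappa|\omega|$. Combining this with the last layer estimate and (18) gives, for all $\omega$,

$$\big|E_{\mathsf Q}[\mathbf 1_He^{\mathrm i\omega\cdot\Omega}]-e^{-v|\omega|^2/2}\big|\le C\varepsilon\kappa(1+|\omega|)^3e^{-c|\omega|^2}.$$

By Fourier inversion, the densities differ uniformly by $O(\varepsilon\kappa)$. Since $r\le2$, their $L^1$ distance on a ball of radius $C\sqrt{\log n}$ is $O(\varepsilon\kappa\log n)=O(\delta)$.

The Gaussian puts mass at most $1/n$ outside this ball. The other measure has total mass at most one, so it puts mass $O(\delta)$ there. This proves (b). ∎

### 4.2 The second moment

Define $g_\lambda(s)=e^{-\lambda s}\mathbf 1_{s>0}$ for $\lambda\ge0$, and $g_\lambda(s)=e^{-\lambda s}\mathbf 1_{s\le0}$ for $\lambda<0$. For a standard Gaussian $G$,

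$$Eg_\lambda(\sqrt v\,G)=e^{\lambda^2v/2}\,\overline\Phi(|\lambda|\sqrt v)\in\Big[\frac c{1+|\lambda|},\ \frac12\Big].\tag{19}$$

**Proposition 4.2.** *Let $g=1$ or $g=g_\lambda$, and let $t$ be $\mathcal F$-measurable with $|t-\mu|\le\eta$. Put*

$$\mathcal X=\frac{E_x\big[e^{\lambda(f(x)-\mu)+I}g(f(x)-t)\big]}{Eg(\sqrt v\,G)}.$$

*Then $\mathbb E[(\mathcal X-1)^2\mathbf 1_{\mathcal E}\mid\mathcal F]\le C\delta$ on $\mathcal G$.*

*Proof.* Let $Z=\prod_{i\le r}g(f(x_i)-t)$. We claim that

$$E_{\mathsf Q}Z=(1+O(\delta))\big(Eg(\sqrt v\,G)\big)^r.\tag{20}$$

This is trivial for $g=1$. For $g=g_\lambda$, let $g_+(s)$ and $g_-(s)$ be the supremum and infimum of $g$ within distance $C\eta\kappa$ of $s$. Since $g$ has total variation at most 2, we have $\int(g_+-g_-)\le C\eta\kappa$. By (19),

$$Eg_\pm(\sqrt v\,G)=(1+O(\varepsilon\kappa))\,Eg(\sqrt v\,G).$$

By Lemma 4.1(a), $E_{\mathsf Q}Z$ lies between the two numbers $E_{\mathsf Q}[\mathbf 1_H\prod_ig_\pm(\Omega_i)]$, up to $O(n^{-10})$. In these two numbers, replace the density of $\Omega$ by $\phi_{v\mathrm{Id}}$, using Lemma 4.1(b).

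- If $|\lambda|\ge1$, the uniform bound gives an error of at most $C\delta(\int g_+)^r\le C\delta|\lambda|^{-r}$.
- If $|\lambda|<1$, the $L^1$ bound gives an error of at most $C\delta$.

In both cases, (19) gives (20).

The inputs are independent given the weights, so

$$\mathbb E[\mathcal X^r\mathbf 1_{\mathcal E}\mid\mathcal F]=\frac{E_{\mathsf P}[RZ\mathbf 1_{\mathcal E}]}{\big(Eg(\sqrt v\,G)\big)^r}.$$

The denominator is at least $c/n$. By Proposition 3.4 and (20), the ratio is $1+O(\delta)$ for both $r=1$ and $r=2$. Expanding the square finishes the proof. ∎

### 4.3 Proof of Theorem 1.8

Let $\mathcal F$ be generated by $w$ and the single run at $\lambda$. By Proposition 2.4, $\mathbb P(\mathcal G\cap\mathcal E)\ge1-O(n^{-10})$. Apply Proposition 4.2 with $g=1$ and $t=\mu$, and then Chebyshev's inequality. ∎

### 4.4 Proof of Theorem 1.3

The estimator makes $O(\log n)$ runs of $\lceil\log n\rceil$ sweeps each. A sweep uses $2L$ matrix–vector products and $O(n)$ scalar operations and integrals. This gives the stated cost.

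Let $\mathcal F$ be generated by $w$ and all these products. Every parameter tested lies in a deterministic grid of at most $2n^2+1$ points. By Proposition 2.4, with probability $1-O(n^{-8})$ the event $\mathcal E$ holds, $w$ is typical, and $\mathcal G$ holds for every run made.

*The initial check.* Apply Proposition 4.2 with $g=1$ to the run at $\Lambda$. Except with probability $C\delta$, we have $E_xe^{\Lambda(f-\mu)+I}\le2$. Jensen's inequality and $I\ge c\Lambda^2$ then give

$$\mu(\Lambda)\ge E_xf+c\Lambda-1 .$$

The vector $E_xh^L$ is independent of $w$, and it has norm at most $C\sqrt n$ on $\mathcal E$. Hence $|E_xf|\le C\sqrt{\log n}$, except with probability $O(1/n)$.

Since $\Lambda=(1+|t|)\log n$, it follows that $\mu(\Lambda)\ge|t|$. The same argument gives $\mu(-\Lambda)\le-|t|$. The check therefore succeeds with probability at least $1-C\delta$.

*The final run.* The last interval has length at most $2\Lambda/n^2$, and $\mu$ is Lipschitz by Proposition 2.4. Thus $|t-\mu|\le Cn^{-3/2}$ and $e^{-\lambda(t-\mu)}=1+O(1/n)$.

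Let $\mathcal X$ be as in Proposition 4.2 with $g=g_\lambda$. If $\lambda\ge0$, then by (19),

$$p(t)=e^{-I}e^{-\lambda(t-\mu)}E_x\big[e^{\lambda(f-\mu)+I}g_\lambda(f-t)\big]=(1+O(1/n))\,\mathcal X\cdot\mathrm{SP}(\lambda,I,v).$$

If $\lambda<0$, the same identity holds with $1-p(t)$ on the left. In that case $\mathrm{SP}(\lambda,I,v)\le1/2\le\hat p(t)$. In both cases,

$$|p(t)-\hat p(t)|\le\big|(1+O(1/n))\mathcal X-1\big|\;\hat p(t).$$

Proposition 4.2 and Chebyshev's inequality show that the right side exceeds $\rho\,\hat p(t)$ with probability at most $C\delta/\rho^2$. ∎

## References

[BHLZ22] Y. Bai, Z. Huang, H. Lam and D. Zhao. Rare-event simulation for neural network and random forest predictors. *ACM Trans. Model. Comput. Simul.*, 2022.

[BM11] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011.

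[BNSX22] E. Bolthausen, S. Nakajima, N. Sun and C. Xu. Gardner formula for Ising perceptron models at small densities. *COLT*, 2022.

[Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[Bol19] E. Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In *Statistical Mechanics of Classical and Disordered Systems*, Springer, 2019.

[BR60] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

[Cel26] L. Celli. Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs. arXiv:2605.24072, 2026.

[CP25] L. Celli and G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335, 2025.

[Dan54] H. E. Daniels. Saddlepoint approximations in statistics. *Ann. Math. Statist.*, 1954.

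[DS19] J. Ding and N. Sun. Capacity lower bound for the Ising perceptron. *STOC*, 2019.

[Han24] B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. *J. Mach. Learn. Res.*, 2024.

[HMP24] B. Huang, A. Montanari and H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. Preprint, 2024.

[MKMZ17] A. Manoel, F. Krzakala, M. Mézard and L. Zdeborová. Multi-layer generalized linear estimation. *ISIT*, 2017.

[NO26] M. Nica and J. Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.

[Pet75] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[TAP77] D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.*, 1977.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

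[WH25] G. Wu and J. Hilton. Estimating the probabilities of rare outputs in language models. *ICLR*, 2025.

[WLW+26] W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.

[WRTK19] S. Webb, T. Rainforth, Y. W. Teh and M. P. Kumar. A statistical approach to assessing neural network robustness. *ICLR*, 2019.
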